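\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}

\begin{document}
\title{Regression Discontinuity Design under Optimal Self-selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Units that know the cutoff of a regression discontinuity (RD) design may work, retake a test or cheat in order to pass it. We study what the design identifies when they do so optimally. Each unit values the treatment and chooses, at an additive cost, from an essentially arbitrary menu of score distributions that does not depend on the cutoff. We characterize such behavior exactly, through a stochastic ordering against one latent score whose law is free of the cutoff. For bounded outcomes whose means given the unit's type are Lipschitz in the score, this has three consequences. First, at almost every cutoff, a continuous positive score density implies that the standard RD estimand is causal. If the density jumps, the identified set for the density-weighted effect has length exactly equal to the jump, whatever predetermined covariates are observed. Second, suppose that the density never jumps at the cutoff and that individual effects do not change with the score or the cutoff. Then density-weighted RD estimands integrate over all cutoffs to the population average treatment effect, although units re-optimize at each cutoff. Third, under the same conditions, varying the award probability identifies an average effect of moving the cutoff. We also show that RD is valid in every equilibrium of a single-prize contest whose contestants have hidden, independent advantages with bounded continuous densities. Finally, under a Lipschitz condition on the latent score, we give a finite-sample confidence interval whose expected length is optimal up to a constant at every interior population with binary outcomes.
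\end{abstract}

\section{Introduction}

A regression discontinuity (RD) design compares units whose scores fall just above and just below a cutoff. The comparison is causal when the two groups are alike, a property that Lee (2008) derived from the assumption that no unit controls its score precisely. Applied work checks it by testing the continuity of the score density (McCrary, 2008) and of the covariates. Without further assumptions, passing these tests does not establish validity, and failing them leaves open what can still be learned.

Peng and Ning (2019) respond to a failed test by reweighting the unbalanced covariates. Three questions run through their paper. Can a causal effect be recovered under self-selection? Can it be made global? What would happen if the cutoff were moved? Their answers to the first two rely on observed covariates accounting for the selection, and the third is left as a warning. Two settings from their paper show the difficulty.

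\begin{example}[Scholarship examination]\label{ex1}
Students who know the passing mark can study, hire a tutor, sit the examination again or dispute a grade. Some of these actions are noisy and some are precise. Their costs are unobserved and may be related to the gain from the scholarship. If the mark is moved, every student may act differently.
\end{example}

\begin{example}[Close elections]\label{ex2}
Candidates watch each other and adjust their campaigns until election day. Each narrow winner has a narrow loser, so with two candidates the pooled density of the margin is symmetric by construction. It seems to carry no information about sorting.
\end{example}

In this paper we use a different feature of self-selection, namely that it is purposeful. Each unit chooses from its own menu of score distributions so as to maximize the probability of treatment less a cost. We place essentially no restriction on the menus, the costs, the precision of control, or their relation to treatment effects. Theorem \ref{thm:rep} shows that behavior is optimal if and only if there is a latent \emph{shadow score} $X^*$, whose law does not depend on the cutoff $c$, such that the observed score $X$ satisfies
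\[
\frac1{X-c}\ \text{ stochastically dominates }\ \frac1{X^*-c}\qquad\text{for every type and every }c.
\]
Thus the units just below the cutoff are a sub-population of an unmanipulated design, and the units just above it are a super-population of the same design.

This gives answers to the three questions when outcomes are bounded and their means given the type are Lipschitz in the score. At almost every cutoff, continuity of the density alone balances observed and unobserved characteristics. When the density jumps, the identified set for the density-weighted effect is an interval whose length is the jump, and no predetermined covariate shortens it (Theorem \ref{thm:id}). Next, an optimizing type whose density never jumps at the cutoff appears there with total weight exactly one as the cutoff sweeps the line. Hence, if individual effects are stable and the density never jumps, RD estimands integrate over cutoffs to the population average treatment effect (Theorem \ref{thm:ate}). Under the same conditions, the effect of moving the cutoff, including the response of the units and averaged over award probabilities, equals a difference of two RD jumps at the existing cutoff (Theorem \ref{thm:fuzzy}). Both identities become bounds when the density jumps.

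We add two further results. Under a Lipschitz condition on the shadow score, we construct a confidence interval that is valid in finite samples. Its expected length is governed by the law of $X$ alone, and for binary outcomes it cannot be improved by more than a constant factor at any interior population (Theorem \ref{thm:ci}). For Example \ref{ex2}, the pairing of winners with losers is what makes the design valid. If each contestant has a hidden, independent advantage with a bounded continuous density, then close contests are balanced in every equilibrium of the game (Theorem \ref{thm:contest}).

The closest work on manipulation assumes the direction of sorting. Gerard, Rokkanen and Rothe (2020) derive bounds when manipulators are always treated and the other units are locally randomized. Ishihara and Sawada (2022) assume a locally randomized latent score together with a more general one-sided restriction, and show that the density test then confirms identification. The inequalities in Theorem \ref{thm:id}(a) have the same form as theirs. Here the latent score and the one-sidedness are both derived, and we show that optimality implies nothing more. The closest work on incentives is Kawai, Nakabayashi, Ortner and Chassang (2023), who show that close bidders in competitive first-price procurement auctions win as if at random. We borrow their idea of combining an incentive constraint with the fact that there is one winner. Theorem \ref{thm:contest} allows arbitrary dynamic games but has different payoffs and information, so neither result contains the other.

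Existing routes to global or policy effects use conditional independence (Angrist and Rokkanen, 2015), parallel trends across cutoffs (Cattaneo et al., 2021), or forms of policy invariance (Dong and Lewbel, 2015; Bertanha, 2020). Okamoto and Ozaki (2026) show that effort choice can break parallel trends, and Imai, Nishida and Okamoto (2026) study randomized thresholds with rank invariance as a benchmark. Our identities allow scores and ranks to respond to the cutoff. The basic tools, incentive constraints and the envelope theorem, are standard in mechanism design (Rochet, 1987; Milgrom and Segal, 2002). Our contribution is what they imply for RD designs.

Section \ref{sec:sharp} gives the model and the identification results. Sections \ref{sec:est} and \ref{sec:theory} treat inference, Section \ref{sec:contest} treats contests, and Section \ref{sec:fuzzy} treats fuzzy designs. Longer proofs are in the appendix.

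\section{Sharp RD Design}\label{sec:sharp}

\subsection{Problem Setup and Optimality Assumption}

Each unit has a latent type $\theta$ in a standard Borel space. The type contains everything that is fixed before the unit acts, including covariates $Z=Z(\theta)\in\RR^d$. A cutoff $c$ is announced, the unit acts, and a score $X$ is realized. The treatment is $T=\mathbf 1(X\ge c)$, and we observe $X$, $Z$ and $Y=TY(1)+(1-T)Y(0)$. We write $\PP_c$ and $\EE_c$ for probability and expectation under cutoff $c$, and $\EE[W;A]$ for $\EE[W\mathbf 1_A]$. All functions and kernels, including value functions, are taken to be jointly measurable.

An \emph{action} is a pair $(F,k)$, where $F$ is the law of the resulting score and $k\ge0$ is the expected cost. Cost is measured in multiples of the unit's own value of treatment, which is positive and otherwise arbitrary. Type $\theta$ has a menu $\mathcal A_\theta$ of actions, normalized so that the infimum of the costs is zero. A contingent plan, such as retaking a test whenever the first result is below 60, counts as one action. A unit that ignores the cutoff has a menu with one element. Define the value
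\[
V_\theta(c)=\sup_{(F,k)\in\mathcal A_\theta}\{F[c,\infty)-k\}.
\]

\begin{assumption}[Optimality]\label{as:opt}
The law of $\theta$ and the menus do not depend on $c$. For every $c\in\RR$, the law $F_{\theta,c}$ of $X$ given $\theta$ is that of an action attaining $V_\theta(c)$. The function $V_\theta$ is left continuous and tends to $0$ at $+\infty$.
\end{assumption}

The last sentence is a regularity condition. It holds, and optimal actions exist, whenever the actions with $k\le1$ form a compact set under weak convergence of $F$ and convergence of $k$. Scores need not have densities and optimal actions need not be unique.

\begin{assumption}[Outcomes]\label{as:out}
For $t=0,1$ we have $Y(t)\in[0,1]$, and $m_t(\theta,c,x)=\EE_c[Y(t)\mid\theta,X=x]$ is $L$-Lipschitz in $x$. Write $\mu_t(\theta,c)=m_t(\theta,c,c)$. For each $\theta$, either $V_\theta$ is absolutely continuous or both $\mu_0(\theta,\cdot)$ and $\mu_1(\theta,\cdot)$ are $L$-Lipschitz.
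\end{assumption}

As in Lee (2008), smoothness is imposed given the full latent type, so it places no restriction on sorting. The dependence on $c$ allows effort to affect outcomes directly. The value $V_\theta$ is absolutely continuous if, for example, the score laws in the menu have uniformly bounded densities, or any score can be shifted upward at a bounded marginal cost. We call a specification satisfying both assumptions a \emph{population}.

\subsection{The Shadow Score}

The function $V_\theta$ decreases from $1$ to $0$, so there is a probability law $G_\theta$ with $G_\theta[x,\infty)=V_\theta(x)$. The \emph{shadow score} $X^*$ is a random variable with law $G_\theta$ given $\theta$. The joint law of $(\theta,X^*)$ does not involve the cutoff.

For a passive unit, $X^*$ has the law of the actual score. In general it differs from the score that would be obtained without incentives. A unit that scores $u$ for free and can buy $e$ more points at cost $e/\Delta$ has $X^*$ uniform on $[u,u+\Delta]$.

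Write $I_h^-=[c-h,c)$ and $I_h^+=[c,c+h)$. For laws $F$ and $G$, consider the condition
\begin{equation}\label{eq:sand}
F(I_h^-)\le G(I_h^-)\quad\text{and}\quad G(I_h^+)\le F(I_h^+)\qquad\text{for all }h>0.
\end{equation}
With the convention $1/0=+\infty$, it says that $1/(x-c)$ is stochastically larger under $F$ than under $G$.

\begin{thm}[Characterization]\label{thm:rep}
Under Assumption \ref{as:opt}, the pair $(F_{\theta,c},G_\theta)$ satisfies \eqref{eq:sand} for every $\theta$ and $c$. Conversely, let $G$ and $(F_c)_{c\in\RR}$ be laws such that $(F_c,G)$ satisfies \eqref{eq:sand} at each $c$. Then some menu satisfies Assumption \ref{as:opt} with chosen laws $F_c$ and shadow law $G$. If all the inequalities are strict, the menu can be chosen so that the optimal action is unique at every cutoff.
\end{thm}

\begin{proof}
If $(F,k)$ is optimal at $c$, then $F[x,\infty)-k\le G_\theta[x,\infty)$ for all $x$, with equality at $x=c$. Subtracting the equality from the inequalities at $x=c\pm h$ gives \eqref{eq:sand}.

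For the converse, put $k_c=F_c[c,\infty)-G[c,\infty)$. Letting $h\to\infty$ in \eqref{eq:sand} shows that $k_c\ge0$. Take the menu consisting of $(G,0)$ and all $(F_c,k_c)$. By \eqref{eq:sand}, $F_c[x,\infty)-k_c\le G[x,\infty)$, with equality at $x=c$. So the value is $G[x,\infty)$ and $F_c$ is optimal at $c$. In the strict case equality holds only at $x=c$, and $(G,0)$ can be dropped because $k_c\to0$ as $c\to-\infty$.
\end{proof}

Fix a countable algebra $\mathcal B_0$ generating the Borel sets of $\RR^d$. Call a cutoff $c$ \emph{regular} if the two limits
\[
g_\psi(c)=\lim_{h\downarrow0}h^{-1}\EE[\psi(\theta);X^*\in I_h^\pm]
\]
exist, are finite and agree, for $\psi=\mu_0(\cdot,c)$, $\psi=\mu_1(\cdot,c)$ and $\psi=\mathbf 1(Z\in A)$ with $A\in\mathcal B_0$. This is the usual continuity requirement, applied to the shadow score. It rarely fails.

\begin{lemma}\label{lem:reg}
(a) In every population, Lebesgue-almost every cutoff is regular.

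(b) Suppose that $\theta=(U,\eta)$ and that $\mathcal A_\theta$ is obtained from a menu depending only on $\eta$ by adding $U$ to every score. Suppose that $U$ has a conditional density $\phi(u\mid\eta)$ that is uniformly bounded and continuous in $u$, that $Z$ is a function of $\eta$, and that $\mu_0,\mu_1$ are continuous in $u$. Then every cutoff is regular.
\end{lemma}

Some exception is unavoidable in (a), since passive types may happen to have score densities that jump at $c$ in opposite directions.

At a regular cutoff, let $g(c)$ be $g_\psi(c)$ for $\psi\equiv1$. Our estimands are
\[
\gamma(c)=g_{\mu_1}(c)-g_{\mu_0}(c)\qquad\text{and, if }g(c)>0,\qquad\tau^*(c)=\gamma(c)/g(c).
\]
Thus $\tau^*(c)$ is the average effect among units whose shadow score is at the cutoff, and $\gamma(c)$ is its density-weighted version. Each type is weighted by the rate at which a higher cutoff lowers its value.

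\subsection{Nonparametric Identification}

We say that the data \emph{have one-sided limits} at $c$ if the measures $h^{-1}\PP_c\{(Y,Z)\in\cdot\,,X\in I_h^\pm\}$ converge setwise to finite measures $Q^\pm$ as $h\downarrow0$. Their total masses $f^\pm(c)$ are the one-sided densities of the score at $c$ when the cutoff is $c$. Let $Q_Z^\pm$ be their $Z$-marginals, and define the jumps
\[
\delta(c)=f^+(c)-f^-(c),\qquad J(c)=\int y\,dQ^+-\int y\,dQ^-.
\]
When $f^+(c)=f^-(c)=f(c)>0$, the standard RD estimand is $\tau_{SRD}(c)=J(c)/f(c)$.

\begin{thm}[One cutoff]\label{thm:id}
(a) In any population, let $c$ be a regular cutoff at which the data have one-sided limits. Then
\[
Q_Z^-\le Q_Z^+,\qquad f^-(c)\le g(c)\le f^+(c),\qquad J(c)-\delta(c)\le\gamma(c)\le J(c).
\]
If $f^+(c)=f^-(c)>0$, then $Q_Z^-=Q_Z^+$, the means $\EE_c[Y(t)\mid X\in I_h^\pm]$ have the same limit on both sides for $t=0,1$, and $\tau_{SRD}(c)=\tau^*(c)$.

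(b) Take any law of $(Y,X,Z)$ with $Y\in[0,1]$ that has one-sided limits at $c$ with $Q_Z^-\le Q_Z^+$. For every $v\in[J(c)-\delta(c),J(c)]$, some population generates this law at cutoff $c$, has $c$ regular, and has $g(c)=f^+(c)$ and $\gamma(c)=v$.
\end{thm}

By (b), $Q_Z^-\le Q_Z^+$ is the only testable implication at one such cutoff, and the bounds on $\gamma(c)$ are sharp given the entire observed law. The theorem also settles the role of covariates in this model. If the density is continuous, they are already balanced, and the local reweighted estimands of Fr\"olich and Huber (2019) and Peng and Ning (2019) reduce to $\tau_{SRD}$. If the density jumps, no adjustment for covariates identifies $\gamma(c)$ or $\tau^*(c)$.

Because the same shadow score serves at every cutoff, the local statements can be added up.

\begin{thm}[Many cutoffs]\label{thm:ate}
(a) Under Assumption \ref{as:opt}, let $\theta$ be a type for which $h^{-1}F_{\theta,c}(I_h^\pm)$ have finite limits $f_\theta^\pm(c)$ at every $c$. Then
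\[
\int_\RR f_\theta^-(c)\,dc\le1\le\int_\RR f_\theta^+(c)\,dc.
\]

(b) In any population, suppose that $m_1-m_0=\tau(\theta)$ does not depend on $(c,x)$, and that the data have one-sided limits at every cutoff in a Borel set $\mathcal C$. Then
\[
\int_{\mathcal C}f^-\le\PP(X^*\in\mathcal C)\le\int_{\mathcal C}f^+,\qquad
\int_{\mathcal C}(J-\delta)\le\EE[\tau(\theta);X^*\in\mathcal C]\le\int_{\mathcal C}J.
\]
In particular, if $\mathcal C=\RR$ and $\delta\equiv0$, then
\begin{equation}\label{eq:ate}
\EE[Y(1)-Y(0)]=\int_{\{f>0\}}\tau_{SRD}(c)f(c)\,dc,\qquad\int_\RR f(c)\,dc=1.
\end{equation}
\end{thm}

Each $f(c)$ in \eqref{eq:ate} comes from a different score distribution, so there is no mechanical reason for these numbers to integrate to one. A unit that follows the rule $X=c/2+\varepsilon$, with standard normal $\varepsilon$, satisfies Lee's condition at every cutoff and yet receives total weight two. Optimality rules this out, whatever the costs and the noise.

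Effects may be arbitrarily heterogeneous and correlated with scores. The baseline $m_0$ may depend on the cutoff, so the cutoff need not be a valid instrument. If only a range $\mathcal C$ of cutoffs is observed and $\delta=0$ there, we identify the average effect in a sub-population of known size $\int_{\mathcal C}f$.

The variation in cutoffs can also come from a covariate. Suppose that an announced head start $W$, independent of $\theta$ and with positive density on $\RR$, is added to the score. A unit with $W=w$ then faces the cutoff $c-w$, and \eqref{eq:ate} becomes $\int\Delta(c,w)f_{X\mid W}(c\mid w)\,dw$, where $\Delta(c,w)$ is the RD estimand given $W=w$. This is a weighted estimand of the kind proposed by Peng and Ning, with the inverse-density weight familiar from special regressors (Lewbel, 2007). It equals the average treatment effect without their conditional independence assumption.

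\section{Nonparametric Estimation}\label{sec:est}

We now set $c=0$ and observe $n$ independent units, with $n$ even. The observed law may have atoms, gaps or steep layers near the cutoff, and we do not assume that one-sided limits exist. Smoothness is placed on the shadow score only.

\begin{assumption}[Smooth shadow score]\label{as:smooth}
For $\psi\in\{\mu_0,1-\mu_0,\mu_1,1-\mu_1\}$, evaluated at $c=0$, the measure $\EE[\psi(\theta);X^*\in\cdot\,]$ has an $L$-Lipschitz density on $[-1,1]$. The density of $X^*$ is at most $M$ there.
\end{assumption}

Let $\mathcal M(L,M)$ be the class of populations satisfying this assumption, with known $L,M>0$. The quantities $\gamma=\gamma(0)$ and $g(0)$ are well defined on this class. In the setting of Lemma \ref{lem:reg}(b), the assumption holds for suitable constants, whatever the menus, if $\phi$, $\mu_0$ and $\mu_1$ are uniformly Lipschitz in $u$.

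By \eqref{eq:sand}, an imbalance of types between two windows must show up as an imbalance of counts. We therefore choose the windows by balancing counts, where Cattaneo, Frandsen and Titiunik (2015) choose a window by balancing covariates. Put
\[
p^\pm(h)=h^{-1}\PP_0(X\in I_h^\pm),\qquad r(h)=h+(nh)^{-1/2}.
\]
Let $\hat a^\pm(h)$ be the empirical version of $p^\pm(h)$ in the first half of the sample, truncated above at $2M$. Choose $\hat h_+,\hat h_-\in(0,1]$ to minimize
\[
\hat\Omega(h_+,h_-)=|\hat a^+(h_+)-\hat a^-(h_-)|+r(h_+)+r(h_-)
\]
to within $1/n$. With $Y^{[1]}=Y$ and $Y^{[0]}=1-Y$, compute from the second half
\[
\hat q_y^\pm=\frac2{n\hat h_\pm}\sum_{i>n/2}Y_i^{[y]}\,\mathbf 1(X_i\in I^\pm_{\hat h_\pm}),\qquad y=0,1.
\]
For $\alpha\in(0,1/2)$, let $\ell=\log(4/\alpha)$ and $b(h)=L(M+1)h+\sqrt{4M\ell/(nh)}+2\ell/(nh)$. Set
\[
\overline g_y=\min\{M,\hat q_y^++b(\hat h_+)\},\qquad\underline g_y=\max\{0,\hat q_y^--b(\hat h_-)\}.
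\]
The intervals for $\gamma$ and $g(0)$ are
\[
\hat C_\gamma=[\underline g_0-\overline g_0,\ \overline g_1-\underline g_1],\qquad
\hat C_g=[\underline g_0+\underline g_1,\ \overline g_0+\overline g_1].
\]
Ratios of their elements form a confidence set for $\tau^*(0)$.

\section{Theoretical Results}\label{sec:theory}

For a population $P$, define
\[
\omega_n(P)=\inf_{0<h_+,h_-\le1}\big\{|p^+(h_+)-p^-(h_-)|+r(h_+)+r(h_-)\big\}.
\]
This depends only on the law of the observed score. For $\kappa\in(0,1/2]$, call $P$ \emph{$\kappa$-interior} if $P\in\mathcal M(L/2,M/2)$, outcomes are binary, $m_0$ and $m_1$ take values in $[\kappa,1-\kappa]$, and the density of $X^*$ is at least $\kappa$ on $[-1,1]$. Following Cai, Low and Xia (2013), we assess length at each population separately.

\begin{thm}[Optimal inference]\label{thm:ci}
(a) For every $P\in\mathcal M(L,M)$ and every even $n$, the event $\{\gamma\in\hat C_\gamma,\ g(0)\in\hat C_g\}$ has probability at least $1-\alpha$. Each interval has expected length at most $C\omega_n(P)$, where $C$ depends only on $(L,M,\alpha)$.

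(b) There are $c_0>0$ and $n_0$, depending only on $(L,M,\kappa,\alpha)$, with the following property. If $n\ge n_0$, any interval that covers $\gamma$ with probability at least $1-\alpha$ throughout $\mathcal M(L,M)$ has expected length at least $c_0\,\omega_n(P)$ at every $\kappa$-interior $P$. This includes intervals that use the covariates.
\end{thm}

Two cases illustrate the result. If the score has a Lipschitz density on each side with a jump $\delta$, then $\omega_n\asymp\delta+n^{-1/3}$. If it has a Lipschitz density across the cutoff together with an atom of mass $\pi$ at the cutoff, then $\omega_n\asymp\sqrt\pi+n^{-1/3}$. The procedure does not need to know which case holds.

\section{Close Elections and Other Contests}\label{sec:contest}

In Example \ref{ex2} the threshold is the score of a rival who also optimizes. Consider $N\ge2$ contestants with types $\theta_i=(U_i,\eta_i)$. Here $U_i\in\RR$ is a hidden advantage, and $\eta_i$ is everything else that contestant $i$ knows at the start, including all public information and any private randomization device. Knowing $\theta_i$, contestant $i$ picks a plan from a set that depends on $\eta_i$. A plan may prescribe reactions to the observed moves of rivals over any number of stages.

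\begin{assumption}[Contest]\label{as:contest}
The plans, $(\eta_1,\dots,\eta_N)$ and a chance variable $\xi$ determine real performances $S_i$ and costs $k_i\ge0$. Exactly one contestant with the highest total $U_i+S_i$ wins. The payoff of $i$ is $T_i-k_i$, where $T_i$ indicates a win. Given $\eta_i$, the advantage $U_i$ is independent of $(\theta_{-i},\xi)$ and has a uniformly bounded density that is continuous in $u$.
\end{assumption}

The running variable is the margin $X_i=U_i+S_i-\max_{j\ne i}(U_j+S_j)$.

\begin{thm}[Contests]\label{thm:contest}
Under Assumption \ref{as:contest}, consider any Bayes--Nash equilibrium with finite expected costs. Ties for first place have probability zero. Let $\psi(\theta_i,x)\in[0,1]$ be $L$-Lipschitz in $x$, with $\psi((u,\eta),0)$ continuous in $u$. Then, for every $i$,
\[
\lim_{h\downarrow0}h^{-1}\EE[\psi(\theta_i,X_i);T_i=t,\ |X_i|<h]
\]
exists, is finite, and is the same for $t=0$ and $t=1$. If the limit for $\psi\equiv1$ is positive and the means $\EE[Y_i(t)\mid\theta_i,X_i]$ are functions of this kind, then the standard RD estimand equals $\lim_{h\downarrow0}\EE[Y_i(1)-Y_i(0)\mid|X_i|<h]$.
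\end{thm}

No density test is needed, and the advantages may have arbitrarily small variance. Imprecise control is not assumed, because plans depend on $U_i$ and may offset it or reveal it. For instance, contestant 1 could announce its total and contestant 2 could then exceed it by a uniform amount, so that every close race goes to contestant 2. Such play is consistent with Assumption \ref{as:contest}, and the theorem shows that it cannot be an equilibrium. The assumption does exclude moves made after observing a rival's total directly, such as a manipulated recount.

\section{Extension to Fuzzy RD Design}\label{sec:fuzzy}

Suppose now that a unit with $X\ge c$ is treated with an announced probability $\lambda\in(0,1]$, through an independent lottery, and that other units are untreated. A unit maximizes $\lambda F[c,\infty)-k$, which is the problem of Section \ref{sec:sharp} with costs $k/\lambda$. Let $J(c,\lambda)$ and $\delta(c,\lambda)$ be the observed jumps, and set both to zero at $\lambda=0$. The total treatment effect delivered by the policy is
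\[
R(c,\lambda)=\EE_{c,\lambda}[\{Y(1)-Y(0)\}T].
\]
It accounts for the response of every score to the policy. It leaves out any direct effect of effort on $Y(0)$.

\begin{thm}[Moving the cutoff]\label{thm:fuzzy}
Suppose that for each $\lambda\in(0,1]$ Assumptions \ref{as:opt} and \ref{as:out} hold with costs $k/\lambda$, the types and menus being the same for all $\lambda$. Suppose that $m_1-m_0=\tau(\theta)$ does not depend on $(c,x,\lambda)$. Let $0\le\lambda_1<\lambda_2\le1$, and let $c$ be regular and have one-sided limits at each nonzero $\lambda_j$. Then $\bar R(x)=\int_{\lambda_1}^{\lambda_2}R(x,\lambda)\lambda^{-1}d\lambda$ is differentiable at $c$, and
\[
-\delta(c,\lambda_2)\ \le\ -\bar R'(c)-\{J(c,\lambda_2)-J(c,\lambda_1)\}\ \le\ \delta(c,\lambda_1).
\]
If the conditions on $c$ hold with $\delta(c,\lambda)=0$ for all $\lambda$ in an open interval, and $\partial R/\partial c$ exists and is jointly continuous, then on that interval
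\begin{equation}\label{eq:slutsky}
-\frac{\partial R}{\partial c}(c,\lambda)=\lambda\,\frac{\partial J}{\partial\lambda}(c,\lambda).
\end{equation}
\end{thm}

For passive units with a continuous density, $J$ is proportional to $\lambda$, and \eqref{eq:slutsky} is the familiar statement that the RD jump measures the effect of lowering the cutoff. Under self-selection, the jump must be multiplied by its elasticity with respect to the award probability. This elasticity can be measured without moving the cutoff.

The case $\lambda_1=0$, $\lambda_2=1$ tells us what a sharp design with a continuous density measures. The product $f(c)\tau_{SRD}(c)$ is the policy derivative $-\lambda^{-1}\partial R/\partial c$, averaged uniformly over all incentive levels between zero and the actual one.

\section{Discussion}

Optimal self-selection places an observed RD design on either side of a single unmanipulated one. The density jump measures the gap between them, and the invariance of the shadow score links designs with different cutoffs and different stakes.

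The results have limits. All responsive units must want the treatment, since sorting in opposite directions can cancel. Assumption \ref{as:out} fails if outcomes jump with the realized score given the type, as may happen when a grader reorders students within a fixed curve. The value of treatment may not depend on the action, so the per-click payments in the auction studied by Peng and Ning are not covered. The constructions for Theorems \ref{thm:id}(b) and \ref{thm:ci}(b) use units that are indifferent between actions, and restrictions on menus could give tighter conclusions. We do not claim that the bounds in Theorems \ref{thm:ate} and \ref{thm:fuzzy} are sharp when the density jumps, and the constants in our interval are conservative.

\appendix
\section{Proofs}

Fix a cutoff $c$. By Theorem \ref{thm:rep}, the following quantities are nonnegative:
\[
s^\pm(h)=\pm h^{-1}\{\PP_c(X\in I_h^\pm)-\PP(X^*\in I_h^\pm)\}.
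\]

\begin{lemma}\label{lem:transfer}
Under Assumption \ref{as:opt}, let $\psi(\theta,x)\in[0,1]$ be $L$-Lipschitz in $x$, and put $e^\pm=L\,\PP(X^*\in I_h^\pm)$. Then
\[
-e^\pm\ \le\ \pm h^{-1}\big\{\EE_c[\psi(\theta,X);X\in I_h^\pm]-\EE[\psi(\theta,c);X^*\in I_h^\pm]\big\}\ \le\ s^\pm(h)+e^\pm.
\]
\end{lemma}

\begin{proof}
Fix $\theta$ and a side. Let $a=F_{\theta,c}(I_h^\pm)$ and $b=G_\theta(I_h^\pm)$. Let $\bar\psi$ be the $F_{\theta,c}$-average of $\psi(\theta,\cdot)$ over the window, with $\bar\psi=\psi(\theta,c)$ if $a=0$. Then
\begin{equation}\label{eq:split}
\bar\psi a-\psi(\theta,c)b=\bar\psi\,(a-b)+\{\bar\psi-\psi(\theta,c)\}b.
\end{equation}
Here $\bar\psi\in[0,1]$, $\pm(a-b)\ge0$ and $|\bar\psi-\psi(\theta,c)|\le Lh$. Take expectations.
\end{proof}

\subsection{Proof of Lemma \ref{lem:reg}}

(a) The distribution function of a finite measure is differentiable almost everywhere. This handles the countably many functions $\mathbf 1(Z\in A)$. For $\mu_t$, let $\Theta_1$ be the set of types with absolutely continuous $V_\theta$, and let $\Theta_2$ be its complement.

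For $\theta\in\Theta_1$, let $\rho_\theta$ be a jointly measurable density of $G_\theta$. The map $x\mapsto\rho_\cdot(x)$ is Bochner integrable with values in $L^1(\Theta_1)$. By the Lebesgue differentiation theorem for such maps, almost every $c$ satisfies
\[
h^{-1}\int_{c-h}^{c+h}\EE[\,|\rho_\theta(x)-\rho_\theta(c)|;\Theta_1]\,dx\to0.
\]
At such a $c$, both limits on $\Theta_1$ equal $\EE[\psi\rho_\theta(c);\Theta_1]$ for all bounded $\psi$ at once, and in particular for $\psi=\mu_t(\cdot,c)$.

On $\Theta_2$, replacing $\mu_t(\theta,c)$ by $\mu_t(\theta,X^*)$ changes the ratio by at most $L\,\PP(X^*\in I_h^\pm)$. This tends to zero unless $c$ is an atom of $X^*$. The measure $\EE[\mu_t(\theta,X^*);\Theta_2,X^*\in\cdot\,]$ does not depend on $c$, so it is differentiable almost everywhere.

(b) We can write $X^*=U+S$, with $S$ independent of $U$ given $\eta$. The measure $\EE[\psi;X^*\in\cdot\,]$ then has density $x\mapsto\EE[\psi(x-S,\eta)\phi(x-S\mid\eta)]$. This is continuous by dominated convergence. \qed

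\subsection{Proof of Theorem \ref{thm:id}}

(a) Multiply \eqref{eq:sand} by $\psi=\mathbf 1(Z\in A)$ with $A\in\mathcal B_0$, take expectations, divide by $h$ and let $h\downarrow0$. This gives $Q_Z^-(A)\le g_\psi(c)\le Q_Z^+(A)$. The inequality between the outer terms extends to Borel sets by the monotone class theorem, and $A=\RR^d$ gives $f^-\le g\le f^+$.

We have $s^+(h)\to f^+-g$, $s^-(h)\to g-f^-$ and $e^\pm\to0$. Lemma \ref{lem:transfer}, applied to $m_1$ on the right and to $m_0$ on the left, gives
\[
0\le\int y\,dQ^+-g_{\mu_1}\le f^+-g,\qquad0\le g_{\mu_0}-\int y\,dQ^-\le g-f^-.
\]
Adding these yields $0\le J-\gamma\le\delta$. If $\delta=0$, then $Q_Z^\pm$ have equal mass and hence coincide. Also $s^\pm(h)\to0$, so the lemma gives $h^{-1}\EE_c[Y(t);X\in I_h^\pm]\to g_{\mu_t}$ for both values of $t$ on both sides.

(b) Take $c=0$ and write $v=J-\beta\delta$ with $\beta\in[0,1]$. Let $\rho=1-dQ_Z^-/dQ_Z^+$, and let $y^\pm(z)$ be the conditional mean of $Y$ given $Z=z$ under $Q^\pm$. Choose versions of all three with values in $[0,1]$. Note that $\int\rho\,dQ_Z^+=\delta$.

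Draw $(Y,X,Z)$ from the given law, and then draw $B\in\{0,1\}$ with success probability $2X\rho(Z)\mathbf 1(0<X<1/2)$. Let $\theta=(Y,X,Z,B)$ and define
\[
\begin{array}{l|ccc}
 & X^* & Y(1) & Y(0)\\\hline
X<0 & X & y^+(Z) & Y\\
X\ge0,\ B=0 & X & Y & \{1-\rho(Z)\}y^-(Z)+\rho(Z)\beta\\
B=1 & -X^2 & Y & \beta
\end{array}
\]
Let $G_\theta$ and $F_{\theta,0}$ be the point masses at $X^*$ and $X$, and let $F_{\theta,c}=G_\theta$ for $c\ne0$. These satisfy \eqref{eq:sand}, so Theorem \ref{thm:rep} supplies the menus. Assumption \ref{as:out} holds because the potential outcomes are functions of the type. The observed law at cutoff $0$ is the given one.

For bounded measurable $\varphi\ge0$, setwise convergence gives
\[
H(t):=\EE[\varphi(Y,Z)\rho(Z);0\le X\le t]=t\int\varphi\rho\,dQ^++o(t).
\]
Integration by parts then gives
\[
\EE[\varphi(Y,Z);B=1,X^*\in I_h^-]=\int_{(0,\sqrt h]}2t\,dH(t)=h\int\varphi\rho\,dQ^++o(h).
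\]
Also $\PP(B=1,X<h)=O(h^2)$. Hence the units with $X^*$ just above zero have limiting measure $Q^+$. Those with $X^*$ just below zero have limiting measure $Q^-$ from the first row of the table, plus $\rho\,dQ^+$ from the third. Using $dQ_Z^-=(1-\rho)\,dQ_Z^+$, we find the same limits on both sides:
\[
g_{\mathbf 1(Z\in A)}=Q_Z^+(A),\qquad g_{\mu_1}=\int y\,dQ^+,\qquad g_{\mu_0}=\int y\,dQ^-+\beta\delta.
\]
So the cutoff is regular, $g=f^+$ and $\gamma=v$. \qed

\subsection{Proof of Theorem \ref{thm:ate}}

We first note a fact about a probability law $G$. If $\limsup_{h\downarrow0}G[c,c+h)/h<\infty$ at every $c\in\mathcal C$, then $G$ is absolutely continuous on $\mathcal C$. Indeed, $\mathcal C$ is covered by the Borel sets
\[
E_j=\{c:G[c,c+h)\le jh\text{ for all }h\le1/j\}.
\]
If an interval $I$ has length $|I|\in(0,1/(2j)]$ and $c\in I\cap E_j$, then $G(I\cap[c,\infty))\le2j|I|$. Letting $c$ decrease to the infimum of $I\cap E_j$, or equal it if it is attained, gives $G(I\cap E_j)\le2j|I|$. Thus $G$ vanishes on the Lebesgue-null subsets of each $E_j$.

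For (a), this fact and \eqref{eq:sand} show that $G_\theta$ has a density. By \eqref{eq:sand} again, the density lies between $f_\theta^-$ and $f_\theta^+$ almost everywhere, and it integrates to one.

For (b), the fact applies to the marginal law of $X^*$ on $\mathcal C$. On that set, the measures $\PP(X^*\in\cdot\,)$ and $\EE[\tau;X^*\in\cdot\,]$ are therefore the integrals of their derivatives. By Lemma \ref{lem:reg}(a), these derivatives equal $g$ and $\gamma$ almost everywhere. Now integrate the inequalities of Theorem \ref{thm:id}(a). The outer integrals are well defined, though possibly infinite, because $g$ and $\gamma$ are integrable. \qed

\subsection{Proof of Theorem \ref{thm:ci}(a)}

Below, $C$ denotes constants depending only on $(L,M,\alpha)$. Put $g_{t1}=g_{\mu_t}(0)$ and $g_{t0}=g_{1-\mu_t}(0)$. Then
\[
\gamma=g_{11}-g_{01}=g_{00}-g_{10},\qquad g(0)=g_{t0}+g_{t1}.
\]
Condition on the first half of the sample. Write $h_\pm=\hat h_\pm$, and let $q_y^\pm$ be the conditional mean of $\hat q_y^\pm$. With $B=L(M+1)$, Lemma \ref{lem:transfer} and Assumption \ref{as:smooth} give
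\begin{equation}\label{eq:bias}
-Bh_+\le q_y^+-g_{1y}\le s^+(h_+)+Bh_+,\qquad-Bh_-\le g_{0y}-q_y^-\le s^-(h_-)+Bh_-.
\end{equation}

\emph{Coverage.} Let $S$ be a sum of independent $[0,1]$ variables with $\EE S=\nu$. By the Chernoff and Bernstein inequalities, each of the events $S<\nu-\sqrt{2\nu\ell}$ and $S>\nu+\sqrt{2\nu\ell}+\ell$ has probability at most $e^{-\ell}=\alpha/4$.

On the left $q_y^-\le M$, so $\underline g_y\le g_{0y}$ with probability at least $1-\alpha/4$. On the right, if $q_y^+>M$, first multiply the summands by $M/q_y^+$. In either case, with probability at least $1-\alpha/4$,
\[
\hat q_y^+\ge\min(q_y^+,M)-\sqrt{4M\ell/(nh_+)}.
\]
Since $g_{1y}\le M$, this implies $\overline g_y\ge g_{1y}$. On the intersection of the four events both intervals cover.

\emph{Length given the windows.} Each length is at most $\sum_y(\overline g_y-g_{1y})_++\sum_y(g_{0y}-\underline g_y)_+$, and every term is at most $M$. The variance of $\hat q_y^\pm$ is at most $2\{M+s^\pm(h_\pm)\}/(nh_\pm)$. Use the bound $M$ when $s^\pm(h_\pm)\ge M$ or $nh_\pm\le1$, and use \eqref{eq:bias} otherwise. The conditional expected length is then at most
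\[
C\big[\min\{s^+(h_+),M\}+s^-(h_-)+r(h_+)+r(h_-)\big].
\]
Let $a^\pm=\min(p^\pm,2M)$, and let $\Omega$ be $\hat\Omega$ with $a^\pm$ in place of $\hat a^\pm$. The quantity $h^{-1}\PP(X^*\in I_h^\pm)$ is at most $M$ and is within $2Lh$ of $g(0)$. Hence
\[
\min\{s^+(h_+),M\}+s^-(h_-)\le a^+(h_+)-a^-(h_-)+2L(h_++h_-).
\]
It remains to prove that $\EE\,\Omega(\hat h_+,\hat h_-)\le C\omega_n$.

\emph{A maximal inequality.} For $w>0$ let
\[
\zeta(w)=\sum_\pm\ \sup_{1/(nw^2)\le h\le1}|\hat a^\pm(h)-a^\pm(h)|,
\]
where an empty supremum is zero. We claim that $\|\zeta(w)\|_4\le Cw$. This is trivial for $w\ge1$.

For $w<1$, fix a side and a block $[H,2H]$, where $H=2^j/(nw^2)$ and $j\ge0$. By the quantile transform, the empirical mass of the window of width $h$ equals $\hat\Gamma(hp^\pm(h))$, up to left limits, where $\hat\Gamma$ is a uniform empirical distribution function. Let $u_H=\min(1,4MH)$ and $D_H=\sup_{u\le u_H}|\hat\Gamma(u)-u|$.

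On the block, $|\hat a^\pm(h)-a^\pm(h)|\le D_H/H$. This is immediate if $hp^\pm(h)\le u_H$. Otherwise $a^\pm(h)=2M$ and $\hat a^\pm(h)\ge2M-D_H/H$. Let $K$ be the binomial number of uniforms in $[0,u_H]$. Symmetrization, followed by the Doob and Khintchine inequalities, gives $\|D_H\|_4\le Cn^{-1}(\EE K^2)^{1/4}$. Since $nH\ge1$, this is at most $C\sqrt{H/n}$. Summing $C(nH)^{-1/2}$ over $j$ proves the claim.

\emph{The selected windows.} Truncation gives $\inf\Omega\le\omega_n$, so some pair of widths has $\Omega\le2\omega_n$. Both of these widths are at least $1/\{n(2\omega_n)^2\}$. Therefore
\[
W:=\hat\Omega(\hat h_+,\hat h_-)\le2\omega_n+\zeta(2\omega_n)+1/n.
\]
As $\omega_n\ge n^{-1/3}$, we get $\|W\|_4\le C\omega_n$. Also $\hat h_\pm\ge1/(nW^2)$, so $\Omega(\hat h_+,\hat h_-)\le W+\zeta(W)$. Finally, since $\zeta$ is nondecreasing,
\[
\EE\zeta(W)\le\EE\zeta(\omega_n)+\sum_{j\ge0}\|\zeta(2^{j+1}\omega_n)\|_2\,\PP(W>2^j\omega_n)^{1/2}\le C\omega_n\Big(1+\sum_{j\ge0}2^j4^{-j}\Big).
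\]
This proves the length bound. \qed

\subsection{Proof of Theorem \ref{thm:ci}(b)}

Let $F$ and $G$ be the marginal laws of $X$ and $X^*$ under $P$. They satisfy \eqref{eq:sand}. Define
\[
w_\pm=\inf_{0<h\le1}\{s^\pm(h)+r(h)\}\in[n^{-1/3},3].
\]
Let $w=w_\sigma$ be the larger of the two, where $\sigma\in\{+1,-1\}$ denotes the side. Since $|p^+(h_+)-p^-(h_-)|\le s^+(h_+)+s^-(h_-)+2L(h_++h_-)$, we have $\omega_n\le Cw$. Put $x_0=4/(nw^2)\le4n^{-1/3}$, and take $n$ so large that $x_0\le1$ and $2Mx_0\le\kappa$. By the definition of $w$,
\begin{equation}\label{eq:slack}
s^\sigma(h)\ge(w/2-h)_+\qquad\text{for }x_0\le h\le1.
\end{equation}

\emph{Step 1: a new shadow law.} Fix a smooth function $\chi$ with values in $[0,1]$, equal to one near zero and supported in $(-1,1)$. For a small constant $\epsilon\in(0,1)$ let
\[
\Lambda(x)=\epsilon x(\sigma w/2-x)\chi(x),\qquad\tilde G(dx)=G(dx)+\Lambda'(x)\,dx.
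\]
Both $|\Lambda'|$ and $|\Lambda''|$ are at most $C\epsilon$. For small $\epsilon$, therefore, $\tilde G$ is a probability law whose density is at most $M$ on $[-1,1]$. A pair $(\tilde F,\tilde G)$ satisfies \eqref{eq:sand} if and only if
\begin{equation}\label{eq:need}
\tilde F(I_h^+)-G(I_h^+)\ge\Lambda(h),\qquad G(I_h^-)-\tilde F(I_h^-)\ge\Lambda(-h)\qquad\text{for all }h>0.
\end{equation}
We have $\Lambda(-\sigma h)\le0$ and $\Lambda(\sigma h)\le\epsilon h(w/2-h)_+$. Suppose that $\tilde F(I_h^+)\ge F(I_h^+)$ and $\tilde F(I_h^-)\le F(I_h^-)$ for all $h$. Then \eqref{eq:slack} gives \eqref{eq:need}, except possibly on side $\sigma$ for $h<x_0$.

\emph{Step 2: a new score law.} Let $a=\epsilon w/\kappa$, which is at most one for small $\epsilon$. Note that $F[0,\infty)\ge G[0,1)\ge\kappa$.

If $\sigma=+1$, let $F_1$ be the leftmost part of $F$ on $[0,\infty)$ with mass $Mx_0$. Let $F_2$ be the next part with the same mass, splitting atoms if needed. Set $\tilde F=F+aF_1-aF_2$, and take $h<x_0$. If $F(I_h^+)\le Mx_0$, then
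\[
\tilde F(I_h^+)=(1+a)F(I_h^+)\ge G(I_h^+)+\epsilon wh.
\]
Otherwise $\tilde F(I_h^+)\ge Mh\ge\tilde G(I_h^+)$.

If $\sigma=-1$, let $F_1$ be the restriction of $F$ to $[-x_0,0)$, which has mass at most $Mx_0$. Let $F_2\le F$ be the multiple of the restriction of $F$ to $[0,\infty)$ that has the same mass. Set $\tilde F=F-aF_1+aF_2$. For $h<x_0$,
\[
\tilde F(I_h^-)=(1-a)F(I_h^-)\le G(I_h^-)-\epsilon wh.
\]

In both cases $\tilde F$ has the two monotonicity properties required in Step 1, so \eqref{eq:need} holds for all $h$. Moreover,
\[
\int(d\tilde F/dF-1)^2\,dF\le2a^2Mx_0=\frac{8M\epsilon^2}{\kappa^2n}.
\]

\emph{Step 3: a new population.} Define $\tilde P$ as follows. With probability $1-\kappa$, draw a unit of $P$, keep its menu and behavior, and give it binary outcomes with means
\[
\tilde m_1=(m_1-\kappa)/(1-\kappa),\qquad\tilde m_0=m_0/(1-\kappa).
\]
With probability $\kappa$, draw a new unit with $Y(1)=1$ and $Y(0)=0$. For this unit, couple $X\sim\tilde F$ and $X^*\sim\tilde G$ so that $1/X\ge1/X^*$, as \eqref{eq:sand} permits, and draw $Z$ from its $P$-law given $X$. Its type is $(X,X^*,Z)$. The point masses at $X$ and $X^*$ satisfy \eqref{eq:sand}, so Theorem \ref{thm:rep} supplies a menu under which it scores $X$ at cutoff $0$ and $X^*$ at other cutoffs.

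The four densities in Assumption \ref{as:smooth} change by $\kappa\Lambda'$ for $\psi=\mu_1$ and $\psi=1-\mu_0$, and do not change otherwise. The functions $\tilde m_t$ lie in $[0,1]$, and their Lipschitz constants are at most twice those of $m_t$. Hence $\tilde P\in\mathcal M(L,M)$ for small $\epsilon$, and $|\tilde\gamma-\gamma|=\kappa\epsilon w/2$.

The observed laws differ by the signed measure $\kappa(\tilde F-F)(dx)P(dz\mid x)$, placed on the outcome $y=\mathbf 1(x\ge0)$. Under $P$, this outcome has conditional probability at least $\kappa$ given $(X,Z)$. The chi-square divergence for one observation is therefore at most $8M\epsilon^2/(\kappa n)$. For small $\epsilon$, the total variation distance between the two samples is at most $(1-2\alpha)/2$. Any valid interval then contains both $\gamma$ and $\tilde\gamma$ with $P$-probability at least $(1-2\alpha)/2$. Its expected length is at least $(1-2\alpha)\kappa\epsilon w/4\ge c_0\,\omega_n$. \qed

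\subsection{Proof of Theorem \ref{thm:contest}}

Fix $i$, $\eta_i$ and the rivals' strategies. For a plan $a$, let $D_a=S_i-\max_{j\ne i}(U_j+S_j)$ and let $k(a)$ be the expected cost. By Assumption \ref{as:contest}, neither $k(a)$ nor the law of $D_a$ depends on $U_i$. Define
\[
v(u)=\sup_a\{\PP(u+D_a>0\mid\eta_i)-k(a)\}.
\]
This function is finite and nondecreasing, and its total increase is at most one. Whatever the tie-breaking rule, the equilibrium payoff of type $(u,\eta_i)$ lies between $v(u)$ and $v(u+)$. It therefore equals $v(U_i)$ almost surely.

Evaluate the equilibrium plan of this type at the advantages $U_i\pm h$. Almost surely $v$ is continuous at $U_i$ and at $U_i\pm h$, so for each $h>0$ we obtain, almost surely,
\begin{align}
\PP(T_i=0,|X_i|<h\mid\theta_i)&\le v(U_i+h)-v(U_i),\label{eq:lose}\\
\PP(T_i=1,|X_i|<h\mid\theta_i)&\ge v(U_i)-v(U_i-h).\label{eq:win}
\end{align}
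Letting $h\downarrow0$ along a sequence in \eqref{eq:lose} gives $\PP(T_i=0,X_i=0)=0$. Every tie for first place has such a loser, so these ties have probability zero.

Let $\phi_i$ be the conditional density of $U_i$, and write $\psi_0(u,\eta)=\psi((u,\eta),0)$. By Fubini's theorem and dominated convergence,
\begin{align*}
h^{-1}\EE[\psi_0(\theta_i)\{v(U_i+h)-v(U_i)\}]
&=\EE\int h^{-1}\int_{s-h}^s\psi_0(u,\eta_i)\phi_i(u\mid\eta_i)\,du\;dv(s)\\
&\to g_{i,\psi}:=\EE\int\psi_0(s,\eta_i)\phi_i(s\mid\eta_i)\,dv(s)<\infty.
\end{align*}
The increment in \eqref{eq:win} gives the same limit.

If the winner's margin is below $h$, then the runner-up loses by less than $h$. Hence
\[
\sum_i\PP(T_i=1,|X_i|<h)\le\sum_i\PP(T_i=0,|X_i|<h).
\]
Add up the expected slacks in \eqref{eq:lose} and \eqref{eq:win} over all $i$. By the last display and the limits for $\psi\equiv1$, the sum is at most $o(h)$. Every slack is nonnegative, so each has expectation $o(h)$.

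Now apply \eqref{eq:split}, with $a$ and $b$ the left and right sides of \eqref{eq:lose} or \eqref{eq:win}. It shows that both limits in the theorem equal $g_{i,\psi}$. The final claim follows by taking $\psi$ to be $1$ and each of the two conditional means. \qed

\subsection{Proof of Theorem \ref{thm:fuzzy}}

Let $V_\theta(x,\lambda)=\sup\{\lambda F[x,\infty)-k\}$, and let $F_{\theta,x,\lambda}$ be the law chosen at $(x,\lambda)$. As a function of $\lambda$, the value is convex and Lipschitz, vanishes at zero, and has subgradient $F_{\theta,x,\lambda}[x,\infty)$. Hence
\[
V_\theta(x,\lambda)=\int_0^\lambda F_{\theta,x,u}[x,\infty)\,du.
\]
Since $R(x,u)=u\,\EE[\tau(\theta)F_{\theta,x,u}[x,\infty)]$, it follows that
\[
\bar R(x)=\EE[\tau(\theta)V_\theta(x,\lambda_2)]-\EE[\tau(\theta)V_\theta(x,\lambda_1)].
\]

At award probability $\lambda>0$, the shadow score has survival function $V_\theta(x,\lambda)/\lambda$. Eligibility is a sharp treatment whose potential outcomes have means $m_0$ and $m_0+\lambda\tau$, and these satisfy Assumption \ref{as:out}. At a regular cutoff, the estimand $\gamma$ of this sharp design is by definition
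\[
-\frac{d}{dx}\,\EE[\tau(\theta)V_\theta(x,\lambda)]\Big|_{x=c}.
\]
By Theorem \ref{thm:id}(a), it lies in $[J(c,\lambda)-\delta(c,\lambda),J(c,\lambda)]$. The same statement is trivial at $\lambda=0$. Subtracting the statements for $\lambda_2$ and $\lambda_1$ proves the bounds.

Under the additional conditions, we may differentiate $\bar R$ under the integral sign. This gives
\[
J(c,\lambda_2)-J(c,\lambda_1)=-\int_{\lambda_1}^{\lambda_2}\frac{\partial R}{\partial c}(c,\lambda)\,\frac{d\lambda}{\lambda}.
\]
Differentiating in $\lambda_2$ yields \eqref{eq:slutsky}. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Angrist, J. D. and Rokkanen, M. (2015). Wanna get away? Regression discontinuity estimation of exam school effects away from the cutoff. \emph{Journal of the American Statistical Association} 110.

Bertanha, M. (2020). Regression discontinuity design with many thresholds. \emph{Journal of Econometrics} 218.

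Cai, T. T., Low, M. G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. \emph{Annals of Statistics} 41.

Cattaneo, M. D., Frandsen, B. R. and Titiunik, R. (2015). Randomization inference in the regression discontinuity design: An application to party advantages in the U.S. Senate. \emph{Journal of Causal Inference} 3.

Cattaneo, M. D., Keele, L., Titiunik, R. and Vazquez-Bare, G. (2021). Extrapolating treatment effects in multi-cutoff regression discontinuity designs. \emph{Journal of the American Statistical Association} 116.

Dong, Y. and Lewbel, A. (2015). Identifying the effect of changing the policy threshold in regression discontinuity models. \emph{Review of Economics and Statistics} 97.

Fr\"olich, M. and Huber, M. (2019). Including covariates in the regression discontinuity design. \emph{Journal of Business \& Economic Statistics} 37.

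Gerard, F., Rokkanen, M. and Rothe, C. (2020). Bounds on treatment effects in regression discontinuity designs with a manipulated running variable. \emph{Quantitative Economics} 11.

Imai, S., Nishida, K. and Okamoto, Y. (2026). Evaluating threshold policies in randomized threshold designs: A cautionary tale for regression discontinuity designs. arXiv:2610.02938.

Ishihara, T. and Sawada, M. (2022). Manipulation-robust regression discontinuity designs. arXiv:2009.07551.

Kawai, K., Nakabayashi, J., Ortner, J. and Chassang, S. (2023). Using bid rotation and incumbency to detect collusion: A regression discontinuity approach. \emph{Review of Economic Studies} 90.

Lee, D. S. (2008). Randomized experiments from non-random selection in U.S. House elections. \emph{Journal of Econometrics} 142.

Lewbel, A. (2007). Endogenous selection or treatment model estimation. \emph{Journal of Econometrics} 141.

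McCrary, J. (2008). Manipulation of the running variable in the regression discontinuity design: A density test. \emph{Journal of Econometrics} 142.

Milgrom, P. and Segal, I. (2002). Envelope theorems for arbitrary choice sets. \emph{Econometrica} 70.

Okamoto, Y. and Ozaki, Y. (2026). On extrapolation of treatment effects in multiple-cutoff regression discontinuity designs. RIEB Discussion Paper DP2026-20, Kobe University.

Peng, S. and Ning, Y. (2019). Regression discontinuity design under self-selection. arXiv:1911.09248.

Rochet, J.-C. (1987). A necessary and sufficient condition for rationalizability in a quasi-linear context. \emph{Journal of Mathematical Economics} 16.

\endgroup
\end{document}
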